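# Simultaneous Effect-Wise Inference for High-Dimensional Smoothing Spline ANOVA via a Dimension-Free Bernstein Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effect-wise inference in smoothing spline ANOVA rests on the orthogonality of effect spaces, which is lost when covariates are dependent. We prove a substitute that is free of the dimension and requires no weak dependence. Consider a positive law on $\{0,1\}^d$ whose matrices of conditional log odds ratios have operator norm at most $b$. For a function $f$ of degree at most $k$, the squared distances to the models without an $S$-interaction, summed over $|S|=r$, are at most $e^{5br}\binom kr\mathbb Ef^2$. This holds for every $b$ and is exact under independence. The inequality transfers to continuous covariates, where, together with an overlap condition, it controls all partial dependence effects at once. The designs covered include bounded Markov random fields at every temperature and their mixtures.

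For sparse models of fixed order with Sobolev-smooth effects and sub-Gaussian errors, we obtain rates of convergence, pointwise intervals, and tests of all effects with family-wise error control. The design is unknown and no compatibility condition is assumed, but tuning uses bounds on the model constants. The tests attain the minimax separation rate, logarithmic factors included. The number $s$ of nonzero effects is restricted: for testing at a fixed level, $s\le n^{1/3}$ suffices for large $n$ when the smoothness is at least two and $\log d=n^{o(1)}$. An example shows that neither Lebesgue-centered nor hierarchically orthogonal main effects can be tested at this rate over the same class.

**Key Words:** Bernstein inequality, Dependent covariates, Effect-wise inference, Family-wise error rate, Partial dependence, Smoothing spline ANOVA

## 1 Introduction

Smoothing spline ANOVA (Lin, 2000; Gu, 2013) writes a regression function as a sum of main effects and interactions. Its users want to know which of these terms are present. Cho and Liu (2026) give rates, pointwise intervals and a Wald-type test for each term, for a fixed number of independent uniform covariates. That design makes the effect spaces orthogonal, so each can be studied separately. They leave multiplicity control and inference in high-dimensional sparse models open. In such models the design assumption is the main obstacle, because large collections of covariates are rarely independent and often share latent factors.

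The classical replacement for orthogonality is Lemma 3.1 of Stone (1994), which bounds the components of a function by its norm when the joint density is bounded above and below. Hooker (2007) developed the associated hierarchically orthogonal decomposition, and Ferrere et al. (2026) constructed Riesz bases for it under the same density condition. These density bounds are exponential in the dimension $d$ even for independent copies of one dependent pair. High-dimensional theory therefore assumes a compatibility or restricted eigenvalue condition, both for convex estimators (Koltchinskii and Yuan, 2010; Tan and Zhang, 2019) and for inference on an additive component (Lu, Kolar and Liu, 2020; Gregory, Mammen and Wahl, 2021). Guo and Zhang (2022) verified such conditions for additive models under Gaussian copulas.

Related inequalities appear in probability. Kosov (2026) proves dimension-free Markov–Bernstein inequalities for product measures. Chandrasekaran et al. (2026) relate low-degree polynomials to the eigenstructure of high-temperature graphical models. For Ising models, variance lower bounds at any temperature can be obtained by conditioning (Dagan et al., 2021), or by the Gaussian decomposition into product measures used by Bauerschmidt and Bodineau (2019). We know of no such inequality for general log-densities that assumes only an operator norm bound on their second differences.

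This paper proves one and builds simultaneous inference on it. Let $\Upsilon_S(f)$ be the squared $\mathcal L_2$ distance from $f$ to the functions in which the variables indexed by $S$ do not interact. For binary variables whose conditional log odds ratios form matrices of norm at most $b$, every $f$ of degree at most $k$ satisfies
$$
\sum_{|S|=r}\Upsilon_S(f)\le e^{5br}\binom kr\,\mathbb Ef^2 .
$$
There is no smallness condition on $b$ and no condition on the marginals. In particular, correlations need not decay.

For continuous covariates that also satisfy an overlap condition, the inequality controls the partial dependence effects of Friedman and Popescu (2008). These equal the effects of Cho and Liu under their design. In a sparse model of fixed order, with Sobolev smoothness $m$ and sub-Gaussian errors, we test all effects at family-wise level $\alpha$. An effect of order $r$ is detected once its squared norm exceeds a constant multiple of
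$$
\left\{\frac{\sqrt{\log(d/\alpha)\,(\log n)^{r-1}}}{n}\right\}^{4m/(4m+1)}+\frac{\log(d/\alpha)}n .
$$
When $\log(d/\alpha)=n^{o(1)}$, the result allows $n^\zeta$ nonzero effects for any $\zeta<m/(2m+1)-1/(8m+2)$. Rates of this form are familiar from white noise models (Ingster, 1993; Gayraud and Ingster, 2012). We show that this one cannot be improved even for a known uniform design with one nonzero effect. Within the stated range, unknown dependence therefore costs only a constant factor.

The proof of the inequality starts from the discrete Bochner identity of Boudou et al. (2006), which is normally used to bound spectral gaps from below. We use it in the opposite direction, in an induction on the degree. Each step changes the measure, and the difficulty is to keep these changes from accumulating. We resolve it by weighting each subcube with a power mean of the density with a small negative exponent. The auxiliary measure that results is weakly dependent, however strongly dependent the original one is.

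Section 2 gives the model, the inequality and the estimators. Section 3 gives the inferential results, and Section 4 concludes. All proofs are in the Supplement.

## 2 Model Specification and Dimension-Free Framework

### 2.1 Model Specification

We observe $3n$ independent copies of $(X,Y)$, with $n\ge3$, where
$$
Y=f^*(X)+\epsilon,\qquad \mathbb E(e^{u\epsilon}\mid X)\le e^{\sigma^2u^2/2}\quad(u\in\mathbb R).
$$
The errors may be heteroscedastic. The covariate $X$ has law $P$, with an unknown density $p$ on $[0,1]^d$. We write $\|\cdot\|_2$ and $\|\cdot\|_P$ for the $\mathcal L_2$ norms under Lebesgue measure and under $P$.

Fix integers $m,k\ge1$, let $d\ge k$, and put $\mathbb S=\{S\subseteq\{1,\dots,d\}:|S|\le k\}$. Let $\mathcal H_{\{j\}}$ be the Sobolev functions of order $m$ on $[0,1]$ with integral zero, with squared norm
$$
\sum_{l=1}^{m-1}\Big(\int g^{(l)}\Big)^2+\int (g^{(m)})^2 .
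$$
Let $\mathcal H_S=\otimes_{j\in S}\mathcal H_{\{j\}}$ have squared norm $J_S$. The space $\mathcal H_\emptyset$ consists of constants, and $J_\emptyset=0$. We assume $f^*\in\mathcal H=\oplus_{S\in\mathbb S}\mathcal H_S$ and write $f=\sum_Sf_S$ for $f\in\mathcal H$.

Let $\mathcal A_j$ denote Lebesgue integration over $x_j$. Define
$$
\mathcal C_Sf=\prod_{j\in S}(id-\mathcal A_j)f=\sum_{T\supseteq S}f_T,\qquad
\tau_Sf(x_S)=\mathbb E\,\mathcal C_Sf(x_S,X_{-S}). \tag{1}
$$
Our targets are the **partial dependence effects** $\tau_S^*=\tau_Sf^*$. The effect $\tau^*_S$ is the pure $S$-interaction in the average response $x_S\mapsto\mathbb Ef^*(x_S,X_{-S})$. It equals $f_S^*$ in each of the following cases:

- the design is uniform;
- no nonzero $f_T^*$ has $T\supsetneq S$;
- each covariate is marginally uniform and $|S|\ge k-1$.

The last case covers all main effects and interactions of a two-factor model with uniform marginals.

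**Assumption 1.** For an integer $s\ge1$ and a constant $R>0$:

(i) at most $s$ of the $f_S^*$ with $S\ne\emptyset$ are nonzero, and $J_S(f_S^*)\le R^2$ for all $S$;

(ii) $J_S\{\mathcal C_Sf^*(\cdot,x_{-S})\}\le R^2$ for all $S\in\mathbb S\setminus\{\emptyset\}$ and all $x_{-S}$.

Part (ii) follows from part (i), with a larger $R$, if each covariate enters a bounded number of nonzero effects.

### 2.2 Eigensystem and Inner Product Structure

Let $\{\mu_{S,v},\psi_{S,v}\}$ be the tensor product eigensystem of $\mathcal H_S$. The $\psi_{S,v}$ are orthonormal under Lebesgue measure, and $J_S(\sum_va_v\psi_{S,v})=\sum_va_v^2/\mu_{S,v}$. Put
$$
\|g\|_{S,t}^2=\|g\|_2^2+tJ_S(g),\qquad N_r(t)=t^{-1/(2m)}(\log n)^{r-1}.
$$

**Lemma 1.** *Let $1\le|S|=r\le k$ and $1/n\le t\le1$. With constants depending only on $m$ and $k$,*
$$
\sup_{x_S}\sum_v\frac{\psi_{S,v}^2(x_S)}{1+t/\mu_{S,v}}\le CN_r(t).
$$
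*Hence $\|g\|_{\sup}^2\le CN_r(t)\|g\|_{S,t}^2$ on $\mathcal H_S$. If also $t\le n^{-1/2}$ and $n$ is large enough, at least $cN_r(t)$ eigenvalues satisfy $\mu_{S,v}\ge t$.*

### 2.3 A Bernstein Inequality in Place of Orthogonality

For $z\in\{0,1\}^d$, let $z^i$ be $z$ with coordinate $i$ flipped. Put $\nabla_if(z)=f(z^i)-f(z)$ and $\nabla_S=\prod_{i\in S}\nabla_i$. A positive function $q$ on the cube has **curvature at most $b$** if, for every $z$, the matrix with zero diagonal and off-diagonal entries $\nabla_i\nabla_j\log q(z)$ has operator norm at most $b$. For a probability mass function, these entries are conditional log odds ratios.

Define
$$
\Upsilon_S(f)=\min\{\mathbb E(f-g)^2:\nabla_Sg=0\}.
$$
The constraint says that $g$ is a sum of functions, each of which omits some variable in $S$.

**Theorem 1.** (Dimension-Free Bernstein Inequality)
*Let $\mathbb E$ refer to a positive probability mass function on $\{0,1\}^d$ with curvature at most $b$. For every $k\le d$, every polynomial $f$ of degree at most $k$, and every $0\le r\le k$,*
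$$
\sum_{|S|=r}\Upsilon_S(f)\le e^{5br}\binom kr\,\mathbb Ef^2 . \tag{2}
$$

Under independence $b=0$, and $\Upsilon_S(f)$ is the sum of the squared norms of the Hoeffding components whose index sets contain $S$ (Liu and Owen, 2006). Equality then holds in (2) when all components have order $k$. The dependence on $k$ is therefore sharp.

Taking $r=1$ and centering $f$ gives a reverse Efron–Stein inequality,
$$
\sum_j\mathbb E\operatorname{Var}(f\mid z_{-j})\le e^{5b}k\operatorname{Var}f .
$$
The forward inequality holds with a dimension-free constant for small $b$ (Anari et al., 2024), but fails for low-temperature ferromagnets. The reverse inequality survives that transition.

We now pass to continuous covariates. For $x,y\in[0,1]^d$, let $x^A$ be $x$ with the coordinates in $A$ replaced by those of $y$. Write $p_{-S}$ for the density of $X_{-S}$. Call a positive density $p$ **$(b,\kappa)$-regular** if it satisfies two conditions.

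- *Curvature.* For all $x,y$, the matrix with zero diagonal and off-diagonal entries $\log\{p(x)p(x^{\{i,j\}})\}-\log\{p(x^{\{i\}})p(x^{\{j\}})\}$ has operator norm at most $b$.
- *Overlap.* For all $S,T\in\mathbb S$ and all $x_T$,
$$
\int\frac{p_{-S}(x_{-S})^2}{p(x)}\,dx_{-T}\le\kappa. \tag{3}
$$

Condition (3) is a second moment bound on the inverse conditional density of $X_S$ given the other covariates. For $S=\emptyset$ it says that $p_T\le\kappa$. By the Cauchy–Schwarz inequality, it is preserved under mixing.

**Assumption 2.** The density $p$ is a mixture, with an arbitrary mixing law, of $(b,\kappa)$-regular densities.

**Remark 1.** For every finite $w\ge1$, the following designs satisfy Assumption 2 with constants depending only on $w$ and $k$.

(a) Markov random fields $p\propto\exp\sum_A\phi_A(x_A)$ with $\max_j\sum_{A\ni j}|A|\,\|\phi_A\|_{\sup}\le w$.

(b) Covariates that are independent given any latent variable, with conditional densities in $[e^{-w},e^w]$.

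(c) Gaussian laws centered at the midpoint of the cube and truncated to it, whose precision matrix has eigenvalues in $[1/w,w]$.

No smoothness of the density is needed in (a) or (b).

**Corollary 1.** *Under Assumption 2, every $f\in\mathcal H$ satisfies*
$$
\sum_{S\in\mathbb S}\|\tau_Sf\|_2^2\le\kappa(1+4e^{5b})^k\|f\|_P^2 .
$$

Overlap alone does not suffice. The density $p\propto\exp\{-|\sum_j(x_j-\frac12)|\}$ satisfies (3) with $\kappa=e^{3k}$. Under it, the density of $f=\sum_j(x_j-\frac12)$ is a Laplace density times an even unimodal function, so $\|f\|_P^2\le2$. Yet $\sum_j\|\tau_{\{j\}}f\|_2^2=d/12$.

The next corollary replaces the compatibility assumption. Put $w_S=(16k\sqrt\kappa)^{|S|}$.

**Corollary 2.** *Under Assumption 2, for every $\mathbb A\subseteq\mathbb S$ and $f\in\mathcal H$,*
$$
\sum_{S\in\mathbb A}w_S\|f_S\|_2\le C\sqrt{|\mathbb A|}\,\|f\|_P+\frac18\sum_{S\in\mathbb S}w_S\|f_S\|_2 ,
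$$
*where $C$ depends only on $k$, $b$ and $\kappa$.*

### 2.4 Estimation Procedure

From now on, constants depend only on $(m,k,b,\kappa,\sigma,R)$. Fix $\alpha\in(0,1/10]$, and put $L=\log(d/\alpha)$ and $\ell=L+\log n$. Define
$$
\varepsilon_r^2=\Big\{\frac{(\log n)^{r-1}}n\Big\}^{\frac{2m}{2m+1}}+\frac Ln,\qquad
\rho_r^2=\Big\{\frac{\sqrt{L(\log n)^{r-1}}}n\Big\}^{\frac{4m}{4m+1}}+\frac Ln,\qquad\lambda=\varepsilon_k^2 .
$$
The weighted arithmetic–geometric mean inequality gives $\rho_r^2\le2\varepsilon_r^2\le2\lambda$. Split the data into subsamples $I_0,I_1,I_2$ of size $n$.

**Pilot fit.** We use a double penalty of the kind studied by Koltchinskii and Yuan (2010) and Tan and Zhang (2019), with weights that increase with the order. Let $\hat f$ minimize
$$
\frac1{2n}\sum_{i\in I_0}\{Y_i-f(X_i)\}^2+C_1\sqrt\lambda\,\Omega(f),\qquad
\Omega(f)=\sum_{S\in\mathbb S}w_S\big\{\|f_S\|_2+\sqrt{\lambda J_S(f_S)}\big\},
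$$
over $\mathcal H$. The criterion is convex, continuous and coercive, so a minimizer exists.

**Balancing weights.** Choose cutoffs $t_r\in[L/n,1]$ for $r=1,\dots,k$, and put
$$
\bar N_r=\max\{N_r(t_r),N_k(\lambda)\},\qquad\eta_r=\sqrt{\bar N_r\ell/n}.
$$
For $|S|=r$, let $\Psi_S$ be the vector of eigenfunctions with $\mu_{S,v}\ge t_r$, and let
$$
\Gamma_Sg(x_{-S})=\int\Psi_S(x_S)g(x_S,x_{-S})\,dx_S .
$$
On subsample $I_a$, for $a=1,2$, choose weights $(\omega_i)_{i\in I_a}$ that minimize the convex function $\mathcal V_S(\omega)+\mathcal B_S(\omega)^2/\eta_r^2$, where
$$
\mathcal V_S(\omega)=\Big\|\frac1n\sum_{i\in I_a}\omega_i^2\Psi_S(X_{iS})\Psi_S(X_{iS})^\top\Big\|,
$$
$$
\mathcal B_S(\omega)=\max_{T\in\mathbb S}\ \sup_{g\in\mathcal H_T,\ \|g\|_{T,\lambda}\le1}\Big|\frac1n\sum_{i\in I_a}\big\{\omega_i\Psi_S(X_{iS})g(X_{iT})-\Gamma_Sg(X_{i,-S})\big\}\Big| .
$$
The weights depend on $S$ and on the covariates in $I_a$. This step adapts the bias–variance balancing of Javanmard and Montanari (2014) and Hirshberg and Wager (2021). It requires no estimate of $p$.

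**Corrected effects.** Put
$$
\hat\theta_S^{(a)}=\frac1n\sum_{i\in I_a}\Big[\Gamma_S\hat f(X_{i,-S})+\omega_i\Psi_S(X_{iS})\{Y_i-\hat f(X_i)\}\Big],\qquad\hat\tau_S=\Psi_S^\top\hat\theta_S^{(1)} .
$$
The vector $\hat\theta_S^{(a)}$ estimates $\theta_S=\int\Psi_S\tau_S^*=\mathbb E\,\Gamma_Sf^*(X_{-S})$.

## 3 Effect-Wise Inference in High-Dimensional Smoothing Spline ANOVA

### 3.1 Functional Bahadur Representation and Convergence Rates

**Theorem 2.** (Joint Rate of Convergence)
*Suppose that Assumptions 1(i) and 2 hold. There are constants $c_0$, $C_1$ and $C$ such that, if*
$$
\lambda\le\tfrac12\quad\text{and}\quad sN_k(\lambda)L(\log n)^3\le c_0n, \tag{4}
$$
*then, with probability at least $1-\alpha/4$,*
$$
\|\hat f-f^*\|_P^2+\sum_{S\in\mathbb S}\|\tau_S\hat f-\tau_S^*\|_2^2\le Cs\lambda,\qquad\Omega(\hat f-f^*)\le Cs\sqrt\lambda .
$$

When $L$ is polylogarithmic in $n$, condition (4) differs from $s\lambda\lesssim1$ only by logarithmic factors. Inference on individual effects needs the further condition
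$$
s\sqrt\lambda\,\eta_r\le\sqrt{t_r}\qquad(r=1,\dots,k). \tag{5}
$$

**Theorem 3.** (Simultaneous Functional Bahadur Representation)
*Suppose that Assumptions 1 and 2 and conditions (4) and (5) hold. Let $\mathcal F$ be generated by the pilot sample and all covariates. Then*
$$
\hat\theta_S^{(a)}-\theta_S=\frac1n\sum_{i\in I_a}\omega_i\epsilon_i\Psi_S(X_{iS})+\mathrm{Rem}_S^{(a)},
$$
*where the remainder is $\mathcal F$-measurable. On an event in $\mathcal F$ of probability at least $1-\alpha/2$, we have $|\mathrm{Rem}_S^{(a)}|\le C\sqrt{t_{|S|}}$ and $\mathcal V_S(\omega)\le C$ for all $S\in\mathbb S\setminus\{\emptyset\}$ and $a=1,2$.*

*In particular, for $t_r=\varepsilon_r^2$, with probability at least $1-\alpha$, we have $\|\hat\tau_S-\tau_S^*\|_2\le C\varepsilon_{|S|}$ for all these $S$.*

Each effect is thus estimated at the rate belonging to its own order, with no factor of $s$.

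### 3.2 Local Inference: Pointwise Confidence Intervals

**Theorem 4.** (Simultaneous Local Inference)
*Take $t_r=L/n$, and suppose that the conditions of Theorem 3 hold. For each fixed $x\in[0,1]^d$, with probability at least $1-\alpha$,*
$$
|\hat\tau_S(x_S)-\tau_S^*(x_S)|\le C(L/n)^{\frac{2m-1}{4m}}(\log n)^{\frac{|S|-1}2}\qquad\text{for all }S\in\mathbb S\setminus\{\emptyset\}.
$$

These intervals allow for the bias, so they need no smoothness beyond Assumption 1.

### 3.3 Global Inference: Testing All Effects

To test $\mathrm H_{0,S}:\tau_S^*=0$, put
$$
\mathcal T_S=\big[\max\{\hat\theta_S^{(1)\top}\hat\theta_S^{(2)},0\}\big]^{1/2}.
$$
The cross product avoids having to estimate the error variances.

**Theorem 5.** (Simultaneous Global Inference)
*Take $t_r=\rho_r^2$, and suppose that the conditions of Theorem 3 hold. There is a constant $C_2$ such that, with probability at least $1-\alpha$,*
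$$
\big|\mathcal T_S-\|\tau_S^*\|_2\big|\le C_2\rho_{|S|}\qquad\text{for all }S\in\mathbb S\setminus\{\emptyset\}.
$$
*On this event, the rule that rejects $\mathrm H_{0,S}$ when $\mathcal T_S>C_2\rho_{|S|}$ makes no false rejection. It also rejects every $\mathrm H_{0,S}$ with $\|\tau_S^*\|_2>2C_2\rho_{|S|}$.*

Theorem 5 gives strong family-wise error control and simultaneous intervals for the effect sizes. It also selects the model. If every inclusion-maximal nonzero effect has norm above $2C_2\rho_{|S|}$, then on the same event the rejected sets, their subsets and the intercept form the smallest hierarchical model containing $f^*$.

**Theorem 6.** (Minimax Lower Bound)
*Let the design be uniform and the errors be $\mathrm N(0,\sigma^2)$, independent of $X$. Let $1\le r\le k$, $r<d$ and $L\le n$, and let $n$ exceed a constant. Consider any procedure with family-wise error rate at most $\alpha$ over the functions satisfying Assumption 1 with $s=1$. There are a set $S$ of size $r$ and such a function, with $\|\tau_S^*\|_2\ge c\rho_r$, for which $\mathrm H_{0,S}$ is rejected with probability less than $1/2$.*

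**Remark 2.** Suppose $L=n^{o(1)}$ and $s\le n^\zeta$. The conditions hold for large $n$ when $\zeta$ is strictly below the following values.

| Result | Bound on $\zeta$ | Value at $m=2$ |
|---|---|---|
| Joint rate (Theorem 2) | $\frac{2m}{2m+1}$ | $4/5$ |
| Effect-wise rate (Theorem 3) | $\frac m{2m+1}$ | $2/5$ |
| Intervals (Theorem 4) | $\frac m{2m+1}-\frac1{4m}$ | $11/40$ |
| Tests (Theorem 5) | $\frac m{2m+1}-\frac1{8m+2}$ | $31/90$ |

The last three values tend to $1/2$ as $m\to\infty$. That is the sparsity exponent for root-$n$ intervals in linear regression with an unknown design (Cai and Guo, 2017). We do not claim that these ranges are sharp for finite $m$.

### 3.4 The Choice of Effect Functions

Two other definitions of an effect are standard. One is the Lebesgue-centered component $f_S$. The other is the hierarchically orthogonal component of Stone (1994) and Hooker (2007), which is $P$-orthogonal to all functions of proper subsets of its variables. Theorem 5 fails for both.

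**Proposition 1.** *Let $k\ge3$, $2\le s\le n$ and $d\ge2s$, with independent $\mathrm N(0,\sigma^2)$ errors. There is a two-class design of the type in Remark 1(b), with uniform marginals, that has the following property. For each of the two definitions, some $f^*$ satisfying Assumption 1 has a main effect of norm at least $c\sqrt{s/n}$, while the data distributions under $f^*$ and under $0$ are within total variation distance $1/10$.*

When $L=n^{o(1)}$ and $s=n^\zeta$, we have $\sqrt{s/n}\gg\rho_1$ as soon as $\zeta>1/(4m+1)$. For every $m\ge1$, some such $\zeta$ lie in the range covered by Theorem 5.

## 4 Conclusion

An operator norm bound on conditional log odds ratios yields a Bernstein inequality with no dependence on the dimension and sharp dependence on the degree. Together with overlap, it supports simultaneous inference in sparse ANOVA models with unknown, strongly dependent designs. In the stated sparsity range, partial dependence effects are testable at the minimax rate of the uniform design.

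Two limitations remain. The thresholds involve unoptimized constants that depend on bounds for the model parameters, so practical use calls for data-driven calibration and numerical study. Also, the largest sparsity at which the rate $\rho_r$ remains attainable is unknown.

## References

Anari, N., Jain, V., Koehler, F., Pham, H. T. and Vuong, T.-D. (2024). Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.

Boudou, A.-S., Caputo, P., Dai Pra, P. and Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.* 232.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

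Chandrasekaran, G., Gaitonde, J., Moitra, A. and Vasilyan, A. (2026). Low-degree learning from localization schemes. arXiv:2604.06109.

Cho, Y. and Liu, M. (2026). Effect-wise inference for smoothing spline ANOVA on tensor-product Sobolev space. arXiv:2602.02753.

Dagan, Y., Daskalakis, C., Dikkala, N. and Kandiros, A. V. (2021). Learning Ising models from one or multiple samples. *STOC*.

Ferrere, B., Bousquet, N., Gamboa, F. and Loubes, J.-M. (2026). A structural characterization of generalized functional ANOVA. arXiv:2605.18422.

Friedman, J. H. and Popescu, B. E. (2008). Predictive learning via rule ensembles. *Ann. Appl. Stat.* 2.

Gayraud, G. and Ingster, Y. (2012). Detection of sparse additive functions. *Electron. J. Stat.* 6.

Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Ann. Statist.* 49.

Gu, C. (2013). *Smoothing Spline ANOVA Models*, 2nd ed. Springer.

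Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Process. Appl.* 150.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

Hooker, G. (2007). Generalized functional ANOVA diagnostics for high-dimensional functions of dependent variables. *J. Comput. Graph. Statist.* 16.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.

Ingster, Y. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* 2.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Koltchinskii, V. and Yuan, M. (2010). Sparsity in multiple kernel learning. *Ann. Statist.* 38.

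Kosov, E. (2026). Dimension-free Markov–Bernstein inequalities for product measures. arXiv:2606.13575.

Lin, Y. (2000). Tensor product space ANOVA models. *Ann. Statist.* 28.

Liu, R. and Owen, A. B. (2006). Estimating mean dimensionality of analysis of variance decompositions. *J. Amer. Statist. Assoc.* 101.

Lu, J., Kolar, M. and Liu, H. (2020). Kernel meets sieve: post-regularization confidence bands for sparse additive model. *J. Amer. Statist. Assoc.* 115.

Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates. *NeurIPS*.

Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* 22.

Tan, Z. and Zhang, C.-H. (2019). Doubly penalized estimation in additive regression with high-dimensional data. *Ann. Statist.* 47.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

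---

# Supplement

## S1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_n$ for the empirical $\mathcal L_2$ norm.

On the discrete cube, $\mathsf E$ is the uniform average and $\mathsf E_S$ is the uniform average over the coordinates in $S$. A law is represented by its density $q$ with respect to the uniform law. Thus $\mathbb Eg=\mathsf E(qg)$ and $\nabla_i=-2(id-\mathsf E_i)$.

On an $S$-subcube, the condition $\nabla_Sg=0$ is the single constraint $\mathsf E_S(\chi g)=0$, where $\chi=(-1)^{\sum_{i\in S}z_i}$. Weighted least squares therefore gives
$$
\Upsilon_S(f)=4^{-|S|}\,\mathsf E\,\frac{(\nabla_Sf)^2}{\mathsf E_S(1/q)} . \tag{S1}
$$

We have $|\mathbb S|\le(2d)^k$ and $e^{-L}=\alpha/d\le1/(10d)$. Hence a union of $O(|\mathbb S|^2)$ events of probability $e^{-CL}$ has probability at most $\alpha/100$ when $C$ is large. All union bounds below are of this kind.

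## S2 Proofs of Lemmas and Corollaries

The corollaries use Theorem 1, whose proof in Section S4.1 does not depend on this section.

**Proof of Lemma 1.** The univariate norm is equivalent to the usual Sobolev norm, and its eigenvalues satisfy $\mu_v\asymp v^{-2m}$ (Gu, 2013, Chapter 9). For $g$ in the span of the first $M$ eigenfunctions, the Gagliardo–Nirenberg inequality gives
$$
\|g\|_{\sup}^2\le C\|g\|_2^{2-1/m}J(g)^{1/(2m)}\le CM\|g\|_2^2 .
$$
Hence $\sum_{v\le M}\psi_v^2\le CM$ pointwise.

Divide the tensor indices into blocks $2^{l_j}\le v_j<2^{l_j+1}$, $j\in S$. At most $(l+1)^{r-1}$ blocks have $\sum_jl_j=l$. The sum in the lemma is therefore at most
$$
C\sum_{l\ge0}\frac{(l+1)^{r-1}2^l}{1+ct2^{2ml}}\le Ct^{-1/(2m)}\{1+\log(1/t)\}^{r-1}\le CN_r(t).
$$
That sum is the diagonal of the reproducing kernel for $\|\cdot\|_{S,t}$, which gives the supremum bound. The last assertion follows from $\#\{v\in\mathbb N^r:\prod_jv_j\le y\}\asymp y(\log y)^{r-1}$ as $y\to\infty$. ∎

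**Verification of Remark 1.** In (a), the absolute row sums of the curvature matrix are at most $4w$. For $S\in\mathbb S$, the conditional density $p(x_S\mid x_{-S})$ lies in $[e^{-2kw},e^{2kw}]$. Thus (3) holds with $\kappa=e^{6kw}$. The designs in (b) are mixtures of designs in (a).

In (c), let $A$ be the precision matrix. The curvature entries are $-A_{ij}(y_i-x_i)(y_j-x_j)$, so $b\le w$. Put $U=A(x-\frac12\mathbf 1)$. Changing the coordinates in $S\in\mathbb S$ changes $\log p$ by at most $C+\sum_{j\in S}|U_j|$, and changes each $U_j$ by at most $C$. Hence $p(x_S\mid x_{-S})$ and its inverse are at most $C\exp\sum_{j\in S}|U_j|$. The integral in (3) is then at most $C\,\mathbb E\exp(3\sum_{j\in S\cup T}|U_j|)$. This is bounded, because each $U_j$ is centered by symmetry and uniformly sub-Gaussian by strong log-concavity. ∎

**Proof of Corollary 1.** First let $p$ be $(b,\kappa)$-regular. For $|S|=r$, put
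$$
\delta_Sf(x,y)=\sum_{A\subseteq S}(-1)^{|A|}f(x^A),\qquad
\bar p_S(x,y)=\Big\{2^{-r}\sum_{A\subseteq S}\frac1{p(x^A)}\Big\}^{-1}.
$$
Fix $(x,y)$ and identify subsets $A$ with vertices of the discrete cube. The function $A\mapsto f(x^A)$ has degree at most $k$, and $A\mapsto p(x^A)$ has curvature at most $b$. Apply Theorem 1 in the form (S1). Both sides are homogeneous in $q$, so no normalization is needed.

Now integrate over $(x,y)$. Exchanging coordinates between $x$ and $y$ preserves Lebesgue measure, so every vertex contributes the same integral. Thus
$$
\sum_{|S|=r}\iint\bar p_S(\delta_Sf)^2\,dx\,dy\le(4e^{5b})^r\binom kr\|f\|_P^2 . \tag{S2}
$$
Since $\int\delta_Sf\,dy=\mathcal C_Sf$, the Cauchy–Schwarz inequality gives
$$
\tau_Sf(x_S)^2\le\Big\{\iint\bar p_S(\delta_Sf)^2\,dx_{-S}\,dy\Big\}\Big\{\iint\frac{p_{-S}^2}{\bar p_S}\,dx_{-S}\,dy\Big\}.
$$
The second factor is at most $\kappa$, by (3) with $T=S$. Integrate over $x_S$, apply (S2) and sum over $r$.

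For a mixture, $\tau_Sf$ and $\|f\|_P^2$ are the averages of their counterparts under the components. Jensen's inequality finishes the proof. ∎

**Proof of Corollary 2.** By (1), Jensen's inequality and $p_{T\setminus S}\le\kappa$,
$$
\|f_S\|_2\le\|\tau_Sf\|_2+\sqrt\kappa\sum_{T\supsetneq S}\|f_T\|_2 .
$$
With $W=16k\sqrt\kappa$, and since $\kappa\ge1$,
$$
\sqrt\kappa\sum_{S\subsetneq T}w_S\le\sqrt\kappa\,w_T\{(1+1/W)^k-1\}\le w_T/8 .
$$
Multiply the first inequality by $w_S$ and sum over $\mathbb A$. Then bound $\sum_{S\in\mathbb A}w_S\|\tau_Sf\|_2$ by the Cauchy–Schwarz inequality and Corollary 1. ∎

**Proof of Proposition 1.** Put $u(x)=x-\frac12$, $\nu=\int u^2=1/12$ and $v=u^2-\nu$. Given a uniform random sign $Z$, let the covariates be independent with density $1+Zu$. Each pair has density $1+u(x)u(y)$. Given $Z$, the means of $u$ and $v$ are $Z\nu$ and $0$.

With $M=s-1$, define
$$
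g_1=u(x_1)\Big\{\frac1M\sum_{l=1}^Mu(x_{2l})u(x_{2l+1})-\nu^2\Big\},\qquad
g_2=\frac1M\sum_{j=2}^{M+1}u(x_1)v(x_j).
$$
Conditional independence gives $\|g_1\|_P^2,\|g_2\|_P^2\le C/M$. The Lebesgue-centered main effect of $x_1$ in $g_1$ is $-\nu^2u$.

For $g_2$, put $\beta=\nu\int v^2/(1-\nu^2)>0$. Direct integration shows that
$$
u(x)v(y)+\beta u(x)-\nu u(y)\{v(y)+\beta\}
$$
has conditional mean zero given either variable. The two univariate terms have mean zero. The hierarchically orthogonal decomposition is unique here, because the density is bounded above and below. Its main effect of $x_1$ in $g_2$ is therefore $-\beta u$.

Take $f^*=\delta\sqrt{M/n}\,g_1$ or $f^*=\delta\sqrt{M/n}\,g_2$. For a small constant $\delta$, Assumption 1 holds. The Kullback–Leibler divergence from the data law under $0$ is $3n\|f^*\|_P^2/(2\sigma^2)\le C\delta^2$. Pinsker's inequality completes the proof. ∎

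## S3 Supporting Theoretical Results

### S3.1 Three Lemmas on the Discrete Cube

Schur's inequality $\|A\circ B\|\le\|A\|\|B\|$ for entrywise products has the following consequence. If $\varphi(x)=\sum_{l\ge1}\varphi_lx^l$ is applied to each entry of $A$, then
$$
\|\varphi[A]\|\le\sum_{l\ge1}|\varphi_l|\,\|A\|^l . \tag{S3}
$$

The first lemma is a form of the Bochner identity of Boudou et al. (2006).

**Lemma S1.** *Let $q$, $q_i$ and $q_{ij}=q_{ji}$ be positive functions on the cube. Suppose that $q_i$ does not depend on $z_i$, and that $q_{ij}$ does not depend on $z_i$ or $z_j$. Put*
$$
u_i=\frac{q_i}q\nabla_ig,\qquad\mathscr Lg=-\sum_iu_i,\qquad M_{ij}=1-\frac{q\,q_{ij}}{q_iq_j}\ \ (i\ne j),\qquad M_{ii}=0 .
$$
*Then*
$$
\mathsf E(q\,g'\mathscr Lg)=\frac12\sum_i\mathsf E(q_i\nabla_ig'\nabla_ig), \tag{S4}
$$
$$
\mathsf E\{q(\mathscr Lg)^2\}=\mathsf E\{q\,u^\top(I+M)u\}+\frac14\sum_{i\ne j}\mathsf E\{q_{ij}(\nabla_i\nabla_jg)^2\}, \tag{S5}
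$$
$$
\mathsf E(q|u|^2)=\sum_i\mathsf E\{q_i\,\mathsf E_i(q_i/q)\,(\nabla_ig)^2\}. \tag{S6}
$$

**Proof.** The operators $-\nabla_i/2$ are commuting orthogonal projections under $\mathsf E$. The $i$th commutes with multiplication by any function free of $z_i$. This gives (S4), and also
$$
\mathsf E(q_{ij}\nabla_ig\nabla_jg)=\tfrac14\mathsf E\{q_{ij}(\nabla_i\nabla_jg)^2\}.
$$
To obtain (S5), expand $(\sum_iu_i)^2$ and use $qu_iu_j(1-M_{ij})=q_{ij}\nabla_ig\nabla_jg$. Finally, (S6) holds because $q_i(\nabla_ig)^2$ is free of $z_i$. ∎

The second lemma is a high-temperature Poincaré inequality of the type proved by Anari et al. (2024). We include a proof to fix the constant.

**Lemma S2.** *If a law on the cube has curvature at most $1$, then $\operatorname{Var}g\le\frac12\sum_i\mathbb E(\nabla_ig)^2$ for every $g$.*

**Proof.** In Lemma S1 take $q_i=\exp\mathsf E_i\log q$ and $q_{ij}=\exp\mathsf E_{\{i,j\}}\log q$. Then $M_{ij}=1-\exp(\frac14\nabla_i\nabla_j\log q)$, so (S3) gives $\|M\|\le e^{1/4}-1<\frac12$. Jensen's inequality gives $\mathsf E_i(q_i/q)\ge1$. By (S4)–(S6),
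$$
\mathsf E\{q(\mathscr Lg)^2\}\ge\mathsf E(q\,g\mathscr Lg).
$$
By (S4), $\mathscr L$ is self-adjoint and nonnegative in $\mathcal L_2(q)$, and its kernel consists of constants. Its nonzero eigenvalues are therefore at least one, so $\operatorname{Var}g\le\mathsf E(q\,g\mathscr Lg)$. Conclude with (S4) and $q_i\le\mathsf E_iq$. ∎

The third lemma shows that small curvature survives marginalization, however many coordinates are removed.

**Lemma S3.** *Let $e^G$ have curvature at most $\beta\le1/4$, and let $Z=\mathsf E_Se^G$ for any set $S$. For $i,j\notin S$, put*
$$
Q_{ij}(z)=\frac{Z(z)Z(z^{ij})}{Z(z^i)Z(z^j)}-1\ \ (i\ne j),\qquad Q_{ii}=0,
$$
*where $z^{ij}$ has both coordinates flipped. Then $\|Q(z)\|\le3\beta/2$.*

**Proof.** Fix $z_{-S}$, and let $\mathbb E$ refer to the law of $z_S$ proportional to $e^G$. This law has curvature at most $\beta$. Let $B$ be the $d\times d$ matrix with zero diagonal and entries $B_{ij}=\exp(\nabla_i\nabla_jG)-1$. By (S3), $\|B\|\le\delta:=e^\beta-1$ at every vertex.

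For $i\notin S$, put $e_i=e^{\nabla_iG}/\mathbb Ee^{\nabla_iG}$. We have $Z(z^i)/Z(z)=\mathbb Ee^{\nabla_iG}$, and similarly for $z^{ij}$. Hence, for $i\ne j$,
$$
Q_{ij}=\operatorname{Cov}(e_i,e_j)+\mathbb E(e_ie_jB_{ij}). \tag{S7}
$$
For $l\in S$ we have $\nabla_le_i=B_{li}e_i$. Lemma S2 therefore gives, for real numbers $y_i$,
$$
\operatorname{Var}\Big(\sum_iy_ie_i\Big)\le\frac12\mathbb E\sum_{l\in S}\Big(\sum_iB_{li}y_ie_i\Big)^2\le\frac{\delta^2}2\sum_iy_i^2\,\mathbb Ee_i^2 .
$$
Taking a single nonzero $y_i$ yields $\mathbb Ee_i^2\le\vartheta:=(1-\delta^2/2)^{-1}$.

The covariance matrix thus has norm at most $\vartheta\delta^2/2$. Its off-diagonal part obeys the same bound, being a difference of two nonnegative definite matrices that do. The second matrix in (S7) has norm at most $\vartheta\delta$. Since $\delta\le1.14\beta\le0.285$ and $\vartheta\le1.05$,
$$
\|Q\|\le\vartheta\delta(1+\delta/2)\le3\beta/2 .\qquad∎
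$$

### S3.2 Concentration Inequalities

We use three published results. Their constants are universal.

**(F1)** (Hsu, Kakade and Zhang, 2012.) Let $\epsilon_i$ be independent, with $\mathbb Ee^{u\epsilon_i}\le e^{\sigma^2u^2/2}$ for all $u$. Let $a_i$ be fixed vectors in a Hilbert space, and put $\Sigma=\sum_ia_i\otimes a_i$. With probability at least $1-e^{-x}$, the norm of $\sum_i\epsilon_ia_i$ is at most $\sigma\{(\operatorname{tr}\Sigma)^{1/2}+(2x\|\Sigma\|)^{1/2}\}$.

**(F2)** (Tropp, 2015, Theorem 7.3.1, with finite-rank approximation.) Let $Z_1,\dots,Z_n$ be independent copies of a random operator $Z$ between separable Hilbert spaces. Suppose that $\|Z\|_{\rm HS}\le B$ and $\|\mathbb EZZ^*\|,\|\mathbb EZ^*Z\|\le v$. Put $x=1+\log\{(1+B^2/v)/\delta\}$. With probability at least $1-\delta$,
$$
\Big\|\frac1n\sum_iZ_i-\mathbb EZ\Big\|\le C\big(\sqrt{vx/n}+Bx/n\big).
$$

**(F3)** (Srebro, Sridharan and Tewari, 2010, Theorem 1, for squared loss.) Let $\mathcal G$ be a separable class of functions bounded by $B$. Put $\mathfrak R=\sup_{x_1,\dots,x_n}\mathbb E\sup_{g\in\mathcal G}|n^{-1}\sum_i\varsigma_ig(x_i)|$, where the $\varsigma_i$ are independent uniform signs. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies
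$$
\|g\|_P^2\le2\|g\|_n^2+C\{(\log n)^3\mathfrak R^2+B^2\log(n/\delta)/n\}.
$$

## S4 Proofs of Theorems

### S4.1 Proof of Theorem 1

**Part 1: the weights.** Put $h=\max(1,4b)$ and $K=e^{5b}$. For each set $S$, define
$$
Z_S=\mathsf E_S\,q^{-1/h},\qquad q_S=Z_S^{-h},\qquad D_S=4^{-|S|}\,\mathsf E\{q_S(\nabla_Sf)^2\}.
$$
Then $D_\emptyset=\mathbb Ef^2$. Since $h\ge1$, Jensen's inequality gives $q_S\ge1/\mathsf E_S(1/q)$. By (S1), $\Upsilon_S(f)\le D_S$.

Fix $S$. We will apply Lemma S1 to the coordinates outside $S$, with $q_S$, $q_{S\cup\{i\}}$ and $q_{S\cup\{i,j\}}$ in place of $q$, $q_i$ and $q_{ij}$. Write $Z,Z^i,Z^j,Z^{ij}$ for the values of $Z_S$ at $z,z^i,z^j,z^{ij}$. Put $a_i=Z^i/(Z+Z^i)\in(0,1)$.

The function $q^{-1/h}$ has curvature at most $b/h\le1/4$. Lemma S3 therefore applies to $Z_S$, and gives $\|Q\|\le3b/(2h)\le3/8$. Moreover,
$$
\frac{q_S\,q_{S\cup\{i,j\}}}{q_{S\cup\{i\}}\,q_{S\cup\{j\}}}
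=\left\{\frac{Z(Z+Z^i+Z^j+Z^{ij})}{(Z+Z^i)(Z+Z^j)}\right\}^{-h}
=(1+a_ia_jQ_{ij})^{-h}.
$$
The matrix $(a_ia_jQ_{ij})$ has norm at most $\|Q\|$. Apply (S3), and use $-\log(1-x)\le4x/3$ on $[0,3/8]$, to obtain
$$
\|I+M\|\le(1-\|Q\|)^{-h}\le e^{2b}. \tag{S8}
$$
Also,
$$
\mathsf E_i\big(q_{S\cup\{i\}}/q_S\big)=2^{h-1}\{a_i^h+(1-a_i)^h\}\le2^{h-1}\le e^{3b}. \tag{S9}
$$
Neither bound depends on $S$.

**Part 2: a three-term inequality.** Take $g=2^{-|S|}\nabla_Sf$. The coordinates $z_S$ affect only its sign, so they may be held fixed. Put $A_S=\sum_{i\notin S}D_{S\cup\{i\}}$. By definition and by (S4),
$$
\mathsf E(q_Sg^2)=D_S,\qquad\mathsf E(q_S\,g\mathscr Lg)=2A_S .
$$
By (S5), (S6), (S8) and (S9),
$$
\mathsf E\{q_S(\mathscr Lg)^2\}\le4KA_S+4\sum_{i\notin S}A_{S\cup\{i\}} .
$$
The Cauchy–Schwarz inequality now yields
$$
A_S^2\le D_S\Big(KA_S+\sum_{i\notin S}A_{S\cup\{i\}}\Big). \tag{S10}
$$

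**Part 3: induction.** We claim that $A_S\le K(k-|S|)D_S$ for $|S|\le k$. If $|S|=k$, then $A_S=0$, because $f$ has degree at most $k$. Suppose that the claim holds for sets of size $|S|+1$. Then
$$
\sum_{i\notin S}A_{S\cup\{i\}}\le K(k-|S|-1)A_S .
$$
Inserting this in (S10) gives $A_S^2\le K(k-|S|)D_SA_S$, which proves the claim.

Summing the claim over $|S|=r$ gives
$$
(r+1)\sum_{|S|=r+1}D_S\le K(k-r)\sum_{|S|=r}D_S .
$$
Iterating from $r=0$ yields $\sum_{|S|=r}D_S\le K^r\binom krD_\emptyset$, and (2) follows. ∎

### S4.2 Proof of Theorem 2

Write $N=N_k(\lambda)$. Then $N\le Cn\lambda$. For $c_0\le1/2$, condition (4) also gives $N\ell\le n$.

**Part 1: two uniform bounds.** Let $\mathcal R_{S,i}$ be the representer of evaluation at $X_{iS}$ for the norm $\|\cdot\|_{S,\lambda}$. By Lemma 1, its squared norm is at most $CN$. The operator $\hat\Sigma_S=n^{-1}\sum_{i\in I_0}\mathcal R_{S,i}\otimes\mathcal R_{S,i}$ has trace at most $CN$. Its mean has norm at most $\kappa$, since $p_S\le\kappa$.

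By (F2) with $B=v=CN$ and a union bound, $\|\hat\Sigma_S\|\le C$ for all $S$. Apply (F1) conditionally on the covariates, with another union bound. For every $g\in\mathcal H$,
$$
\Big|\frac1n\sum_{i\in I_0}\epsilon_ig(X_i)\Big|\le C\sqrt{\frac{N+L}n}\sum_S\|g_S\|_{S,\lambda}\le\frac\gamma2\,\Omega(g), \tag{S11}
$$
where $\gamma=C_1\sqrt\lambda$ and $C_1$ is a large constant.

The class $\{g:\Omega(g)\le1\}$ is bounded by $C\sqrt N$. For any fixed covariates, the supremum of its Rademacher process is at most $\max_S\|n^{-1}\sum_i\varsigma_i\mathcal R_{S,i}\|_{S,\lambda}$. Integrating the tail bound (F1) gives $\mathfrak R^2\le CNL/n$. By (F3), homogeneity and (4),
$$
\|g\|_P\le2\|g\|_n+C\sqrt{c_0/s}\;\Omega(g)\qquad(g\in\mathcal H). \tag{S12}
$$
Both (S11) and (S12) hold with probability at least $1-\alpha/4$.

**Part 2: the error bound.** Put $\Delta=\hat f-f^*$. Let $\mathbb A$ consist of $\emptyset$ and the sets with $f_S^*\ne0$, so that $|\mathbb A|\le2s$. The triangle inequality and Assumption 1(i) give
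$$
\Omega(f^*)-\Omega(\hat f)\le-\Omega(\Delta)+2\sum_{S\in\mathbb A}w_S\big(\|\Delta_S\|_2+R\sqrt\lambda\big).
$$
By the definition of $\hat f$ and (S11),
$$
\tfrac12\|\Delta\|_n^2\le\tfrac\gamma2\Omega(\Delta)+\gamma\{\Omega(f^*)-\Omega(\hat f)\}.
$$
Combining these inequalities with Corollary 2 yields
$$
\tfrac12\|\Delta\|_n^2+\tfrac\gamma4\Omega(\Delta)\le C\gamma\big(\sqrt s\,\|\Delta\|_P+s\sqrt\lambda\big).
$$
Insert (S12) and choose $c_0$ small. Then
$$
\tfrac12\|\Delta\|_n^2+\tfrac\gamma8\Omega(\Delta)\le C\gamma\big(\sqrt s\,\|\Delta\|_n+s\sqrt\lambda\big).
$$
It follows that $\|\Delta\|_n^2\le Cs\lambda$ and $\Omega(\Delta)\le Cs\sqrt\lambda$. By (S12), $\|\Delta\|_P^2\le Cs\lambda$. Corollary 1 gives the bound for the effects. ∎

### S4.3 Proof of Theorem 3

Fix a subsample and a set $S$ of size $r$. We drop the indices $S$, $a$ and $r$.

**Part 1: good weights exist.** Put $\omega^*(x)=p_{-S}(x_{-S})/p(x)$ and $\bar\omega=\min(\omega^*,1/\eta)$. For $T\in\mathbb S$, $g\in\mathcal H_T$ and measurable $\varphi\ge0$,
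$$
\mathbb E(\omega^*\Psi g)=\mathbb E\,\Gamma g,\qquad\mathbb E\{\omega^{*2}\varphi(X_T)\}\le\kappa\int\varphi. \tag{S13}
$$
The inequality is condition (3). Since $0\le\omega^*-\bar\omega\le\eta\,\omega^{*2}$, the Cauchy–Schwarz inequality and (S13) give
$$
|\mathbb E(\bar\omega\Psi g)-\mathbb E\,\Gamma g|\le\kappa\eta\|g\|_2 . \tag{S14}
$$

By Lemma 1, $|\Psi|^2\le C\bar N$. Also, $\sum_ve_v^2\le C\bar N$ pointwise for an orthonormal basis $(e_v)$ of $(\mathcal H_T,\|\cdot\|_{T,\lambda})$. We apply (F2) to three operators, with $\delta=e^{-CL}$. In each case $B^2/v\le Cn$, so $x\le C\ell$.

1. For $g\mapsto\bar\omega\Psi g(X_T)$, take $B=C\bar N/\eta$. By (S13), we may take $v=C\bar N$. The deviation from the mean is at most $C\{\eta+\bar N\ell/(\eta n)\}\le C\eta$.
2. For $g\mapsto\Gamma g(X_{-S})$, Bessel's inequality gives $\sum_v|\Gamma e_v|^2\le C\bar N$. Take $B^2=v=C\bar N$. The deviation is at most $C\eta$, because $\ell\le n$.
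3. For $\bar\omega^2\Psi\Psi^\top$, the mean has norm at most $\kappa$. Take $B=C\bar N/\eta^2=Cn/\ell$ and $v=\kappa B$. The deviation is at most $C$.

Take a union bound over $S$, $T$ and $a$, and use (S14). The weights $\bar\omega(X_i)$ then satisfy $\mathcal V\le C$ and $\mathcal B\le C\eta$. The minimizing weights satisfy the same bounds with a larger constant.

**Part 2: the representation.** With $\Delta=\hat f-f^*$, the remainder is
$$
\mathrm{Rem}=-\frac1n\sum_i\{\omega_i\Psi(X_{iS})\Delta(X_i)-\Gamma\Delta(X_{i,-S})\}+\Big\{\frac1n\sum_i\Gamma f^*(X_{i,-S})-\theta\Big\}.
$$
It is $\mathcal F$-measurable. By Theorem 2 and (5), its first term has norm at most
$$
\mathcal B\,\Omega(\Delta)\le C\eta s\sqrt\lambda\le C\sqrt t .
$$
Since $\Gamma f^*=\Gamma\mathcal C_Sf^*$, Assumption 1(ii) gives $|\Gamma f^*|\le CR$. The norm of the second term therefore has mean at most $C/\sqrt n$. By the bounded differences inequality and a union bound, it is at most $C\sqrt{L/n}\le C\sqrt t$ for all $S$ and $a$. The total failure probability so far is at most $\alpha/2$.

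**Part 3: the rate.** Write $\xi^{(a)}=n^{-1}\sum_{i\in I_a}\omega_i\epsilon_i\Psi(X_{iS})$, and condition on $\mathcal F$. The dimension of $\Psi$ is at most $CN_r(t)$, and $\mathcal V\le C$. For any fixed vector $y$, (F1) shows that, outside an event of probability $e^{-CL}$,
$$
|\xi^{(a)}|\le C\sqrt{\{N_r(t)+L\}/n},\qquad|y^\top\xi^{(a)}|\le C|y|\sqrt{L/n}. \tag{S15}
$$
Assumption 1(ii) and Jensen's inequality give $J_S(\tau_S^*)\le R^2$. Hence
$$
\|\tau_S^*-\Psi^\top\theta\|_{S,t}^2\le2tR^2 . \tag{S16}
$$
For $t=\varepsilon_r^2$ we have $N_r(t)+L\le2nt$. The last assertion of the theorem follows from (S15), (S16) and a union bound. ∎

### S4.4 Proof of Theorem 4

Take $y=\Psi_S(x_S)$ in (S15), so that $|y|^2\le CN_r(t)$. The noise contributes at most $C\{N_r(t)L/n\}^{1/2}$. By Theorem 3, the remainder contributes at most $C\{N_r(t)t\}^{1/2}$. By (S16) and Lemma 1, so does the truncation error. Substitute $t=L/n$ and take a union bound over $S$. ∎

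### S4.5 Proof of Theorem 5

Fix $S$ of size $r$. Write $\rho=\rho_r$ and $N=N_r(\rho^2)$. The definition of $\rho$ gives $\sqrt{NL}/n\le\rho^2$ and $L/n\le\rho^2$.

Work on the event of Theorem 3 and condition on $\mathcal F$. The vectors $y_a=\theta+\mathrm{Rem}^{(a)}$ are then fixed, and $|y_a-\theta|\le C\rho$. The vectors $\xi^{(1)}$ and $\xi^{(2)}$ are independent. By (S15),
$$
|y_1^\top\xi^{(2)}|+|y_2^\top\xi^{(1)}|\le C(|\theta|+\rho)\rho .
$$
Conditioning also on $\xi^{(1)}$ gives
$$
|\xi^{(1)\top}\xi^{(2)}|\le C\sqrt{(N+L)L}/n\le C\rho^2 .
$$
By a union bound, these inequalities hold for all $S$ with overall probability at least $1-\alpha$.

Expand $\hat\theta^{(1)\top}\hat\theta^{(2)}$. Taking its positive part can only bring it closer to $|\theta|^2$, so
$$
\big|\mathcal T_S^2-|\theta|^2\big|\le C(\rho|\theta|+\rho^2).
$$
If $|\theta|\ge\rho$, divide by $\mathcal T_S+|\theta|$. If $|\theta|<\rho$, both $\mathcal T_S$ and $|\theta|$ are at most $C\rho$. In either case $|\mathcal T_S-|\theta||\le C\rho$. Finally, (S16) gives $0\le\|\tau_S^*\|_2-|\theta|\le\sqrt2R\rho$. ∎

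### S4.6 Proof of Theorem 6

**Part 1: reduction to one effect.** Let $E_S$ be the event that $\mathrm H_{0,S}$ is the only hypothesis rejected. These events are disjoint, and under $f^*=0$ their probabilities sum to at most $\alpha$. Since $\binom dr\ge d$, some $S$ of size $r$ has $\mathbb P_0(E_S)\le e^{-L}$.

For the uniform design and $f\in\mathcal H_S$, all other null hypotheses are true. If $J_S(f)$ is below a small constant, the reproducing property shows that Assumption 1 holds with $s=1$ and that $\|f\|_{\sup}\le\sigma$. The probability of rejecting $\mathrm H_{0,S}$ is then at most $\alpha+\mathbb P_f(E_S)$.

It suffices to find a prior on such functions, with $\|f\|_2\ge c\rho_r$, whose mixture likelihood ratio $\Lambda$ satisfies $\mathbb E_0\Lambda^2\le e^{L/3}$. By the Cauchy–Schwarz inequality, the average power is then at most
$$
\alpha+e^{-L/3}\le0.1+20^{-1/3}<\tfrac12 .
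$$
For independent draws $f,g$ from the prior, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$
\mathbb E_0\Lambda^2=\mathbb E\Big(\int e^{fg/\sigma^2}\Big)^{3n}\le\mathbb E\exp\Big(\frac{3n}{\sigma^2}\int fg+\frac{3n}{\sigma^4}\int f^2g^2\Big). \tag{S17}
$$

**Part 2: the prior.** Let $t=\rho_r^2-L/n$, and let $\delta$ be a small constant.

If $t<L/n$, use the point mass at $\delta\sqrt{L/n}\,\psi$, where $\psi$ is a leading eigenfunction of $\mathcal H_S$. Since $L\le n$, the right side of (S17) is at most $\exp(C\delta^2L)$.

If $t\ge L/n$, then
$$
n^{-4m/(4m+1)}\le t\le\{(\log n)^{r-1}/n\}^{2m/(2m+1)}\le n^{-1/2}
$$
for large $n$. By Lemma 1, the number $N$ of eigenvalues $\mu_{S,v}\ge t$ satisfies $N\asymp N_r(t)$. Consequently $n^2t^2/N\le CL$ and $N^2\le Cn$.

Following Ingster (1993), take
$$
f=\delta\sqrt{t/N}\sum_{v:\,\mu_{S,v}\ge t}\varsigma_v\psi_{S,v}
$$
with independent uniform signs. Then $J_S(f)\le\delta^2$, $\|f\|_2^2=\delta^2t$ and $\|f\|_{\sup}^2\le C\delta^2Nt$. Therefore
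$$
n\int f^2g^2\le C\delta^4nNt^2\le C\delta^4L,\qquad
\mathbb E\exp\Big(\frac{3n}{\sigma^2}\int fg\Big)=\cosh^N\Big(\frac{3n\delta^2t}{\sigma^2N}\Big)\le e^{C\delta^4L}.
$$

In both cases $\|f\|_2\ge\delta\rho_r/\sqrt2$, and $\mathbb E_0\Lambda^2\le e^{L/3}$ when $\delta$ is small enough. ∎
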